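\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\T}{{\rm T}}
\newcommand{\ii}{{\bf i}}
\newcommand{\cond}{{\rm cond}_2}

\title{A stable direct parallel-in-time solver for Crank-Nicolson discretization of a parabolic optimal control problem on arbitrary time grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the Crank-Nicolson optimality system of an initial-value parabolic tracking problem, with unconstrained control and observation on the whole domain and a time-independent, symmetric positive semi-definite spatial matrix. Existing diagonalization-based parallel-in-time (PinT) methods for this system are iterative: they diagonalize a circulant-type approximation of the time discretization on a uniform grid. We show that no approximation is needed. For every time grid with $N$ steps and every regularization parameter $\gamma>0$, the Schur complement has an exact complex factorization whose temporal matrix has $N$ distinct eigenvalues in the right half-plane. The optimality system is therefore solved by one round of $N$ independent shifted spatial solves between two temporal transforms. After an explicit scaling, both transforms have norm less than $13$. Consequently, relative errors $\delta\le1$ in the three steps change the interval means of the solution by at most $220\delta$ times the norm of the data, in the norm of the cost functional, whatever the grids and $\gamma$. This holds although, on uniform grids with fixed $\gamma$ and final time, the best eigenvector matrix has condition number of exact order $N^2/\ln N$. The proof combines the rank-one symmetric part of the Crank-Nicolson matrix with the Hayman-Wu theorem on conformal maps.
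\end{abstract}

\section{Introduction}\label{introduction}
We study the tracking problem
\begin{equation}\label{ocp}
\min_{y,u}\ \frac12\|y-g\|^2_{L^2(\Omega\times(0,T))}+\frac{\gamma}{2}\|u\|^2_{L^2(\Omega\times(0,T))},
\end{equation}
in which $\gamma>0$ and the state $y$ is driven by the control $u$ through
\begin{equation*}
y_t-\nabla\cdot(a(x)\nabla y)=f+u\ \ {\rm in}\ \Omega\times(0,T),\qquad y|_{\partial\Omega}=0,\qquad y(\cdot,0)=y_0,
\end{equation*}
with $a\geq0$. At the optimum $u=p/\gamma$, where the adjoint state $p$ solves a backward parabolic equation.

Let $L_h\in\mathbb{R}^{J\times J}$ discretize $-\nabla\cdot(a\nabla\cdot)$. Throughout the paper, $L_h$ may be any symmetric positive semi-definite matrix. Let $0=t_0<t_1<\dots<t_N=T$ be any time grid, and put $\tau_n=t_n-t_{n-1}$. In terms of the interval means $\bar y_n=(y_n+y_{n-1})/2$ and $\bar p_n=(p_n+p_{n-1})/2$, the Crank-Nicolson scheme for the optimality (KKT) system reads
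\begin{equation}\label{cn}
\frac{y_n-y_{n-1}}{\tau_n}+L_h\bar y_n-\frac{\bar p_n}{\gamma}=f_n,\qquad
-\frac{p_n-p_{n-1}}{\tau_n}+L_h\bar p_n+\bar y_n=g_n,\qquad 1\le n\le N,
\end{equation}
with $p_N=0$ and given $f_n,g_n\in\mathbb{R}^J$; see \cite{apel,linwu}. We take $y_0=0$. The general case reduces to this one on replacing $y_n$, $f_n$, $g_n$ by $y_n-y_0$, $f_n-L_hy_0$, $g_n-y_0$.

For uniform grids, Lin and Wu \cite{linwu} symmetrized \eqref{cn} by a change of unknowns, and their device carries over to variable steps. Let $Z$ be the $N\times N$ lower shift matrix and let $B=(I_N+Z)^{-1}(I_N-Z)$. This is the lower triangular Toeplitz matrix with first column $(1,-2,2,-2,\dots)^\T$. Denote
\begin{equation*}
\Delta={\rm diag}(\tau_n)_{n=1}^N,\qquad D=2\Delta^{-\frac12}B\Delta^{-\frac12},\qquad {\bf G}=D\otimes I_J+I_N\otimes L_h,\qquad \beta=\gamma^{-\frac12}.
\end{equation*}
Let $\tilde y,\tilde p,\tilde f,\tilde g\in\mathbb{R}^{NJ}$ have the blocks $\sqrt{\tau_n}\bar y_n$, $\sqrt{\tau_n}\bar p_n$, $\sqrt{\tau_n}f_n$, $\sqrt{\tau_n}g_n$, so that their Euclidean norms are discrete $L^2$ norms in time. Then \eqref{cn} becomes
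\begin{equation}\label{kkt}
\begin{bmatrix} I&{\bf G}^\T\\ {\bf G}&-\beta^2I\end{bmatrix}
\begin{bmatrix}\tilde y\\ \tilde p\end{bmatrix}=\begin{bmatrix}\tilde g\\ \tilde f\end{bmatrix},
\end{equation}
whose Schur complement is, up to sign, ${\bf K}={\bf G}{\bf G}^\T+\beta^2I$.

The solver of \cite{linwu} makes two approximations. It first replaces ${\bf K}$ by the matching Schur complement (MSC) preconditioner $({\bf G}+\beta I)({\bf G}+\beta I)^\T$ of Pearson and Wathen \cite{pearson}. On a uniform grid with step $\tau$, the matrix $B$ is similar to a single Jordan block, so it is then replaced by an $\alpha$-circulant matrix. For $\alpha$ below an explicit threshold of order $\tau^2/(\sqrt\gamma T)$, the error of the preconditioned conjugate gradient method decays like $3^{-k}$. Each iteration contains two consecutive rounds of shifted spatial solves.

The other diagonalization-based methods for this problem that we know of are also iterative. Wu and Zhou \cite{wuzhou} and Heinkenschloss and Kroeger \cite{hk} obtain direct solvers for time-periodic problems and preconditioners for initial-value problems. Skew-circulant and $\omega$-circulant preconditioners are analyzed in \cite{bouillon,funghon1}. Most recently, Fung and Hon \cite{funghon2} proved mesh- and $\gamma$-independent GMRES convergence for the Crank-Nicolson system with a circulant parameter of order $\sqrt\tau$. All of these constructions use a constant time step. An exact diagonalization in time is available for a different, state-based regularization \cite{loescher}. For evolution equations without control, direct diagonalization goes back to Maday and R{\o}nquist \cite{maday}. It requires either distinct step sizes, in which case roundoff errors severely limit $N$ (see \cite{gander}), or a modified time discretization \cite{liu}.

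The Jordan block, however, belongs to the state equation alone. We ask whether the \emph{coupled} system \eqref{kkt} can be diagonalized in time as it stands, and whether doing so is stable. Both answers are positive, and our contribution has three parts.
\begin{itemize}
\item[(i)] For every grid and every $\gamma>0$, system \eqref{kkt} is equivalent to a complex system with matrix $M\otimes I_J+I_N\otimes L_h$, where $M$ has $N$ distinct eigenvalues with positive real parts (Theorem \ref{diagthm}). This yields a direct solver with one round of $N$ shifted solves and no parameter to choose. Its two temporal transforms are dense and cost $\mathcal{O}(N^2J)$ flops in general. On uniform grids they can be approximated by FFTs.
\item[(ii)] The suitably scaled transforms have norm less than $13$ (Theorem \ref{normthm}). Hence errors in the transforms and in the spatial solves are amplified by at most an absolute constant, when the error in $(\tilde y,\beta\tilde p)$ is measured against the data $(\tilde g,\sqrt\gamma\tilde f)$ (Theorem \ref{stabthm}). No condition on the step ratios is needed.
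\item[(iii)] On uniform grids with $\gamma$ and $T$ fixed and $N$ large, the smallest condition number of an eigenvector matrix of $M$ lies between absolute multiples of $\sqrt\gamma N^2/(T\ln N)$ (Theorem \ref{condthm}). So the usual analysis by condition numbers cannot give (ii).
\end{itemize}
All three rest on an identity which \cite{linwu} uses in the spectral analysis of the preconditioner: $B+B^\T$ has rank one.

Section \ref{solversection} describes the factorization and the solver. Section \ref{analysis} proves (i) and (ii). Section \ref{condsection} proves (iii) and gives examples, and Section \ref{conclusion} contains closing comments.

\section{An Exact Factorization of the Schur Complement and the Proposed PinT Solver}\label{solversection}
This section turns \eqref{kkt} into a complex system of half the size and states the algorithm. The facts on which the algorithm depends are proved in Section \ref{analysis}.

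Denote $d_n=2/\tau_n$, and let $q\in\mathbb{R}^N$ have the entries $q_n=2(-1)^n/\sqrt{\tau_n}$. The matrix $D$ is lower triangular, with $D_{nn}=d_n=q_n^2/2$ and $D_{nj}=q_nq_j$ for $n>j$. So the rank-one identity of \cite{linwu} holds on every grid:
\begin{equation}\label{rankone}
D+D^\T=qq^\T .
\end{equation}
On a uniform grid, reversing the order of the time steps turns $D$ into $D^\T$. A general grid has no such symmetry, but \eqref{rankone} provides a substitute.

\begin{proposition}\label{yprop}
There is a matrix $Y\in\mathbb{R}^{N\times N}$ with $Y=Y^\T=Y^{-1}$, $Yq=q$ and $YDY=D^\T$.
\end{proposition}
\begin{proof}
By \eqref{rankone}, $D=\frac12qq^\T+S$ with $S$ skew-symmetric. Householder reduction gives a real orthogonal $Q$ with first column $q/\|q\|_2$ for which $Q^\T SQ$ is a Hessenberg matrix. Being skew-symmetric, $Q^\T SQ$ is tridiagonal with zero diagonal. Hence $Y=Q\,{\rm diag}(1,-1,1,\dots)Q^\T$ satisfies $Yq=q$ and $YSY=-S$, and the claim follows.
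\end{proof}

On a uniform grid one can take $(-1)^{N-1}$ times the exchange matrix for $Y$. With $\ii=\sqrt{-1}$ and ${\bf Y}=Y\otimes I_J$, define
\begin{equation}\label{mdef}
M=D+\ii\beta Y,\qquad {\bf R}={\bf G}+\ii\beta{\bf Y}=M\otimes I_J+I_N\otimes L_h .
\end{equation}
Thus ${\bf R}$ is the MSC factor ${\bf G}+\beta I$ with $I$ replaced by $\ii{\bf Y}$. This change makes the matching exact.

\begin{proposition}\label{factprop}
It holds that ${\bf K}={\bf R}{\bf R}^*$. Moreover, real vectors $\tilde y,\tilde p$ solve \eqref{kkt} if and only if
\begin{equation}\label{complexsys}
{\bf R}x=b,\qquad{\rm where}\quad x=\tilde y+\ii\beta{\bf Y}\tilde p,\quad b=\tilde f+\ii\beta{\bf Y}\tilde g .
\end{equation}
\end{proposition}
\begin{proof}
Since $L_h$ is symmetric, ${\bf G}{\bf Y}={\bf Y}{\bf G}^\T$. Therefore
\begin{align*}
{\bf R}{\bf R}^*&={\bf G}{\bf G}^\T+\beta^2I+\ii\beta({\bf Y}{\bf G}^\T-{\bf G}{\bf Y})={\bf K},\\
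{\bf R}x&=({\bf G}\tilde y-\beta^2\tilde p)+\ii\beta{\bf Y}(\tilde y+{\bf G}^\T\tilde p).
\end{align*}
Comparing real and imaginary parts in the second line gives the equivalence.
\end{proof}

Exact complex factorizations of the Schur complement were found for static control problems by Choi, Farhat, Murray and Saunders \cite{choi}. The exchange matrix is used to symmetrize Toeplitz systems in \cite{pestana}. Proposition \ref{yprop} is a real, finite-dimensional instance of the complex symmetry of operators with a scalar characteristic function; see \cite{garcia}.

The term $\ii\beta Y$ also makes the temporal matrix diagonalizable, which is the task of the $\alpha$-circulant modification in \cite{linwu}. To write down the eigenpairs, denote
\begin{equation}\label{rdef}
\theta(\omega)=\prod_{n=1}^N\frac{\omega-d_n}{\omega+d_n},\qquad r(\omega^2)=\frac{2\omega\,\theta(\omega)}{1-\theta(\omega)^2}.
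\end{equation}
Up to sign, $\theta(\omega)$ is the Crank-Nicolson approximation of $e^{-\omega T}$, and $|\theta(\omega)|<1$ for $\Re\omega>0$. Since $\theta(-\omega)=1/\theta(\omega)$, the last expression in \eqref{rdef} is even in $\omega$, so $r$ is a well-defined rational function. For $\Re\omega>0$, define $\xi(\omega),\eta(\omega)\in\mathbb{C}^N$ by
\begin{equation}\label{xieta}
\xi_n(\omega)=\frac{q_n}{\omega+d_n}\prod_{j>n}\frac{\omega-d_j}{\omega+d_j},\qquad
\eta_n(\omega)=\frac{q_n}{\omega+d_n}\prod_{j<n}\frac{\omega-d_j}{\omega+d_j}.
\end{equation}
Lemma \ref{rlemma} will show that the scalar equation
\begin{equation}\label{nodes}
r(s)=\ii\beta
\end{equation}
has $N$ simple nonreal roots $s_1,\dots,s_N$. Let $\omega_k=\sqrt{s_k}$ with $\Re\omega_k>0$, let $\theta_k=\theta(\omega_k)$, and set
\begin{equation}\label{wdef}
\lambda_k=\omega_k+\ii\beta\theta_k,\qquad
w_k=\left(\frac{\beta}{\lambda_kr'(s_k)}\right)^{\frac12}\frac{\xi(\omega_k)+\theta_k\eta(\omega_k)}{1-\theta_k^2},
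\end{equation}
with either choice of the square root. Denote $W=[w_1,\dots,w_N]$ and $\Lambda={\rm diag}(\lambda_k)_{k=1}^N$. By Theorem \ref{diagthm} below, $MW=W\Lambda$ and $W^{-1}=\beta^{-1}\Lambda W^\T Y$. Hence \eqref{complexsys} is solved by
\begin{equation}\label{threestep}
\begin{cases}
c=\beta^{-1}[(W^\T Y)\otimes I_J]\,b,&\text{step-(a)},\\
(I_J+\lambda_k^{-1}L_h)z_k=c_k,\quad k=1,\dots,N,&\text{step-(b)},\\
x=(W\otimes I_J)z,&\text{step-(c)},
\end{cases}
\end{equation}
where $c_k,z_k\in\mathbb{C}^J$ are the blocks of $c$ and $z$. The systems in step-(b) are independent, and $L_h$ occurs nowhere else.

The matrix $Y$ never has to be formed. Indeed,
\begin{equation*}
c=\beta^{-1}[(YW)^\T\otimes I_J]\tilde f+\ii(W^\T\otimes I_J)\tilde g,\qquad
\tilde y=\Re[(W\otimes I_J)z],\qquad \beta\tilde p=\Im[((YW)\otimes I_J)z],
\end{equation*}
and $Yw_k$ is obtained by interchanging $\xi$ and $\eta$ in \eqref{wdef}; see Lemma \ref{idlemma}. Once the roots of \eqref{nodes} are known, $W$ and $YW$ are available in $\mathcal{O}(N^2)$ flops. This preparation depends only on the time grid and on $\gamma$.

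\section{Spectrum of $M$ and Uniform Stability of the Solver \eqref{threestep}}\label{analysis}
We first establish the diagonalization. We then bound $\|W\|_2$ and deduce the stability of \eqref{threestep}. Let $\mathbb{C}_+$ and $\mathbb{C}_-$ denote the open upper and lower half-planes.

\begin{lemma}\label{rlemma}
The zeros and poles of $r$ are real, and
\begin{equation}\label{pick}
\Im(s)\cdot\Im\left(\frac{sr'(s)}{r(s)}\right)<0\qquad{\rm for\ all}\ s\in\mathbb{C}\setminus\mathbb{R}.
\end{equation}
For every $\mu\in\mathbb{C}_+$, the equation $r(s)=\mu$ has exactly $N$ roots, and they are simple and nonreal.
\end{lemma}
\begin{proof}
With $\pi_\pm(\omega)=\prod_n(\omega\pm d_n)$ we have $r(\omega^2)=2\omega\pi_+\pi_-/(\pi_+^2-\pi_-^2)$. The denominator is twice the odd part of $\pi_+^2$, a polynomial with positive coefficients. So it has degree $2N-1$ and a simple zero at the origin. Its zeros satisfy $|\pi_+|=|\pi_-|$, which forces $\Re\omega=0$. Consequently
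\begin{equation}\label{rprod}
r(s)=a_0\,\frac{\prod_{n=1}^N(s-d_n^2)}{\prod_{j=1}^{N-1}(s+a_j)}\qquad{\rm with}\quad a_0,a_1,\dots,a_{N-1}>0 .
\end{equation}
Logarithmic differentiation gives
\begin{equation*}
\frac{sr'(s)}{r(s)}=1+\sum_{n=1}^N\frac{d_n^2}{s-d_n^2}+\sum_{j=1}^{N-1}\frac{a_j}{s+a_j},
\end{equation*}
and \eqref{pick} follows. The numerator and denominator in \eqref{rprod} are coprime, so $r(s)=\mu$ is equivalent to a polynomial equation of degree $N$. Its roots are nonreal because $r$ has real coefficients. They are simple because $r'$ has no nonreal zero, by \eqref{pick}.
\end{proof}

In the next lemma and in the theorem after it, $(\cdot)^\T$ involves no complex conjugation.

\begin{lemma}\label{idlemma}
For $\Re\omega>0$, the quantities $\xi=\xi(\omega)$, $\eta=\eta(\omega)$ and $\theta=\theta(\omega)$ satisfy
\begin{align}
&q^\T\xi=q^\T\eta=1-\theta,\qquad Y\xi=\eta,\qquad D\xi=\omega\xi-\theta q,\qquad D\eta=q-\omega\eta,\label{id1}\\
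&\xi^\T\eta=\theta'(\omega),\qquad \xi^\T\xi=\eta^\T\eta=\frac{1-\theta^2}{2\omega}.\label{id2}
\end{align}
\end{lemma}
\begin{proof}
Since $q_n^2=2d_n$, induction on $n$ gives
\begin{equation*}
1-\sum_{j<n}q_j\eta_j=\prod_{j<n}\frac{\omega-d_j}{\omega+d_j},\qquad 1\le n\le N+1 .
\end{equation*}
For $n\le N$ this shows $(\omega I_N+D)\eta=q$, and for $n=N+1$ it shows $q^\T\eta=1-\theta$. In the same way, $(\omega I_N+D^\T)\xi=q$ and $q^\T\xi=1-\theta$. Proposition \ref{yprop} now gives $Y\xi=\eta$, and \eqref{rankone} gives
$$D\xi=(1-\theta)q-D^\T\xi=\omega\xi-\theta q.$$

Differentiating $q^\T(\omega I_N+D)^{-1}q=1-\theta$ yields $\theta'=q^\T(\omega I_N+D)^{-2}q=\xi^\T\eta$. Finally, by \eqref{rankone},
\begin{equation*}
(1-\theta)^2=\eta^\T(D+D^\T)\eta=2\eta^\T(q-\omega\eta)=2(1-\theta)-2\omega\,\eta^\T\eta .
\end{equation*}
This determines $\eta^\T\eta$, which equals $\xi^\T\xi$ because $Y$ is orthogonal.
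\end{proof}

\begin{theorem}\label{diagthm}
For every time grid and every $\gamma>0$, the numbers $\lambda_1,\dots,\lambda_N$ are distinct, have positive real parts and satisfy $\lambda_k^2+\beta^2=s_k$. Moreover,
\begin{equation}\label{diagform}
MW=W\Lambda,\qquad W^\T YW=\beta\Lambda^{-1},\qquad (q^\T w_k)^2=\frac{\beta}{\lambda_kr'(s_k)} .
\end{equation}
In particular, \eqref{threestep} is well defined and returns the exact solution of \eqref{kkt}.
\end{theorem}
\begin{proof}
Fix $k$, omit it from the notation, and put $v=\xi+\theta\eta$. Equation \eqref{nodes} means
\begin{equation}\label{nodeeq}
2\omega\theta=\ii\beta(1-\theta^2).
\end{equation}
With $\lambda=\omega+\ii\beta\theta$, this gives $\ii\beta-\omega\theta=\lambda\theta$ and $\lambda^2+\beta^2=\omega^2=s$. The $\lambda_k$ are therefore distinct. By \eqref{id1},
\begin{equation*}
Mv=\omega(\xi-\theta\eta)+\ii\beta(\eta+\theta\xi)=\lambda\xi+(\ii\beta-\omega\theta)\eta=\lambda v .
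\end{equation*}
Also $q^\T v=1-\theta^2\ne0$, so $v\neq 0$. Since $M+M^*=qq^\T$, we obtain $2\Re(\lambda)\|v\|_2^2=|q^\T v|^2>0$.

By \eqref{id2}, and then by differentiating \eqref{rdef},
\begin{equation*}
v^\T Yv=(1+\theta^2)\theta'+\frac{\theta(1-\theta^2)}{\omega}=(1-\theta^2)^2\,r'(s).
\end{equation*}
With the scaling \eqref{wdef} we get $w_k^\T Yw_k=\beta/\lambda_k$, while $q^\T v=1-\theta^2$ gives the last identity in \eqref{diagform}. The matrix $YM=YD+\ii\beta I_N$ equals its transpose. Hence $(\lambda_j-\lambda_k)w_j^\T Yw_k=0$, and $W^\T YW$ is diagonal.

Finally, the matrices in step-(b) are invertible because $\Re\lambda_k>0$ and $L_h$ is positive semi-definite. Proposition \ref{factprop} completes the proof.
\end{proof}

Diagonalizability alone says nothing about stability. By \eqref{diagform}, the scaling of $W$ is governed by the weights
\begin{equation*}
\nu_k=\frac{\beta}{|r'(s_k)|}=\left|\frac{r(s_k)}{r'(s_k)}\right| .
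\end{equation*}
On a general grid we have no formula for the points $s_k$. Instead we use the fact that they lie on level curves of the real part of a conformal map, and that $\nu_k$ measures length along these curves. The following theorem of Hayman and Wu controls this length. The constant is due to {\O}yma.

\begin{lemma}[\cite{hayman,oyma}; see also {\cite[Section I.5]{garnett}}]\label{hwlemma}
Let $\varphi$ map a simply connected domain $\mathcal{U}\subset\mathbb{C}$ conformally onto the unit disc. Then every straight line $\Gamma$ satisfies
$$\int_{\Gamma\cap\,\mathcal{U}}|\varphi'(\zeta)|\,|d\zeta|\le4\pi .$$
\end{lemma}

Denote $\mathcal{I}_\pm=\{k:s_k\in\mathbb{C}_\pm\}$, $m_k=|\Im s_k|$ and $e_{jk}=|s_j-\overline{s_k}|$.

\begin{lemma}\label{testlemma}
For either sign and every $j\in\mathcal{I}_\pm$, it holds that $\displaystyle\sum_{k\in\mathcal{I}_\pm}\frac{\nu_km_j}{e_{jk}^2}\le\frac8\pi$.
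\end{lemma}
\begin{proof}
We treat $\mathbb{C}_+$; the argument for $\mathbb{C}_-$ is the same. Let $H$ be a holomorphic branch of $\log r$ on $\mathbb{C}_+$. By \eqref{pick}, the derivative of $t\mapsto H(e^t)$ has negative imaginary part on the convex strip $0<\Im t<\pi$. Every difference quotient of this function is an average of the derivative along a segment, and so is nonzero (the Noshiro-Warschawski argument). Thus $H$ maps $\mathbb{C}_+$ conformally onto a simply connected domain $\mathcal{U}$. Denote its inverse by $\Psi$.

For $k\in\mathcal{I}_+$, let $\zeta_k=H(s_k)$, and let $\mathcal{D}_k$ be the open disc with centre $\zeta_k$ and radius $\pi/2$. Since $e^{\zeta_k}=\ii\beta$, the centres lie on the line $\Re\zeta=\ln\beta$ and are at least $2\pi$ apart. So the discs are disjoint and lie in a vertical strip of width $\pi$.

We claim that $\mathcal{D}_k\subset\mathcal{U}$. For $\zeta\in\mathcal{D}_k$ we have $e^\zeta\in\mathbb{C}_+$. By Lemma \ref{rlemma} and \eqref{rprod}, $r(s)=e^\zeta$ is then a polynomial equation with constant leading coefficient and simple nonreal roots. Hence $s_k$ continues to a holomorphic root $s(\zeta)$ on the disc $\mathcal{D}_k$, and $s(\zeta)\in\mathbb{C}_+$ by connectedness. The continuous function $H(s(\zeta))-\zeta$ takes values in $2\pi\ii\mathbb{Z}$ and vanishes at $\zeta_k$. So it vanishes identically, which proves the claim.

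The function $\varphi=(\Psi-s_j)/(\Psi-\overline{s_j})$ maps $\mathcal{U}$ conformally onto the unit disc. Since $|\Psi'(\zeta_k)|=\nu_k$, we have $|\varphi'(\zeta_k)|=2\nu_km_j/e_{jk}^2$. Each $\mathcal{D}_k$ has area $\pi^3/4$. Using the mean value property of $\varphi'$, and then Lemma \ref{hwlemma} on every vertical line of the strip, we find
\begin{equation*}
\sum_{k\in\mathcal{I}_+}|\varphi'(\zeta_k)|\le\frac{4}{\pi^3}\sum_{k\in\mathcal{I}_+}\iint_{\mathcal{D}_k}|\varphi'|\,dA\le\frac4{\pi^3}\cdot\pi\cdot4\pi=\frac{16}{\pi}.\qedhere
\end{equation*}
\end{proof}

Lemma \ref{testlemma} says that the weights $\nu_k$ form a Carleson measure in each half-plane. The next lemma is the corresponding case of the Carleson embedding theorem for the Hardy space $H^2(\mathbb{C}_\pm)$. To have an explicit constant, we include a proof along the lines of the Vinogradov-Senichkin test; see \cite{nikolski}.

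We use the following standard fact twice. For finitely many vectors $\psi_k$ in a Hilbert space, the maximum of $\sum_k|\langle\psi_k,\psi\rangle|^2$ over unit vectors $\psi$ is the norm of their Gram matrix, and it is attained in their span.

\begin{lemma}\label{embedlemma}
For either sign and every $\Phi\in H^2(\mathbb{C}_\pm)$,
$$\sum_{k\in\mathcal{I}_\pm}\nu_k|\Phi(s_k)|^2\le\frac{64}{\pi^2}\int_{\mathbb{R}}|\Phi(t)|^2dt .$$
\end{lemma}
\begin{proof}
All indices run over $\mathcal{I}_\pm$, which we may assume to be nonempty. We have $\Phi(s_k)=\int_{\mathbb{R}}P_k\Phi\,dt$, where $P_k(t)=m_k/(\pi|t-s_k|^2)$ is the Poisson kernel. By the semigroup property, $\int_{\mathbb{R}}P_jP_k\,dt=(m_j+m_k)/(\pi e_{jk}^2)$. So the Gram matrix of the functions $\sqrt{\nu_k}P_k$ is
$$\frac{C+C^\T}{\pi},\qquad{\rm where}\quad C_{jk}=\frac{\sqrt{\nu_j\nu_k}\,m_j}{e_{jk}^2}.$$
It suffices to show that $\|C\|_2\le32/\pi$.

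The points lie in one half-plane, so $e_{jl}\le|s_j-s_k|+e_{kl}\le e_{jk}+e_{lk}$. Together with the Cauchy-Schwarz inequality, this gives
\begin{equation*}
\frac{m_jm_l}{e_{jk}^2e_{lk}^2}\le\frac{m_jm_l}{e_{jl}^2}\left(\frac1{e_{jk}}+\frac1{e_{lk}}\right)^2
\le\frac{m_j+m_l}{e_{jl}^2}\left(\frac{m_j}{e_{jk}^2}+\frac{m_l}{e_{lk}^2}\right).
\end{equation*}
Multiply by $\nu_k\sqrt{\nu_j\nu_l}$, sum over $k$ and apply Lemma \ref{testlemma}. The result is
$$0\le(CC^\T)_{jl}\le\frac{16}{\pi}(C+C^\T)_{jl}.$$
The spectral norm is monotone on entrywise nonnegative matrices. Hence $\|C\|_2^2\le\frac{32}{\pi}\|C\|_2$, as required.
\end{proof}

With Theorem \ref{diagthm} and Lemma \ref{embedlemma}, we can prove the main estimate.

\begin{theorem}\label{normthm}
For every time grid and every $\gamma>0$,
$$\|W\|_2^2=\|W^\T Y\|_2^2\le\frac{512}{\pi}<163 .$$
\end{theorem}
\begin{proof}
The equality holds because $Y$ is orthogonal. From $M+M^*=qq^\T$ and $Mw_k=\lambda_kw_k$, we get
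\begin{equation*}
w_j^*w_k=\frac{\overline{(q^\T w_j)}\,(q^\T w_k)}{\overline{\lambda_j}+\lambda_k}.
\end{equation*}
So $W^*W$ is also the Gram matrix of the functions $(q^\T w_k)e^{-\lambda_kt}$ in $L^2(0,\infty)$. By \eqref{diagform}, $|q^\T w_k|^2=\nu_k/|\lambda_k|$. Hence there is a unit vector $\psi$ in the span of these functions such that
\begin{equation}\label{normexpr}
\|W\|_2^2=\sum_{k=1}^N\nu_k\frac{|F(\lambda_k)|^2}{|\lambda_k|},\qquad F(\lambda)=\int_0^\infty e^{-\lambda t}\,\overline{\psi(t)}\,dt .
\end{equation}
The function $F$ is rational, vanishes at infinity and has its poles in the open left half-plane. Plancherel's theorem and Hilbert's integral inequality give
\begin{equation}\label{fbounds}
\int_{\mathbb{R}}|F(\ii t)|^2dt=2\pi,\qquad
\int_0^\infty|F(t)|^2dt\le\int_0^\infty\!\!\int_0^\infty\frac{|\psi(t)||\psi(t')|}{t+t'}\,dt\,dt'\le\pi .
\end{equation}

For $s\in\mathbb{C}_\pm$ define, with principal square roots,
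$$\lambda(s)=\sqrt{s-\beta^2},\qquad \Phi_\pm(s)=\frac{F(\lambda(s))}{\sqrt{\lambda(s)}}.$$
By Theorem \ref{diagthm}, $\lambda(s_k)=\lambda_k$. Since $|\Phi_\pm(s)|^2$ is bounded by a constant multiple of $|s-\beta^2|^{-\frac12}(1+|s-\beta^2|)^{-1}$, we have $\Phi_\pm\in H^2(\mathbb{C}_\pm)$.

The map $\lambda(\cdot)$ takes the boundary of $\mathbb{C}_\pm$ onto the two rays $[0,\infty)$ and $\pm\ii[0,\infty)$, and $ds=2\lambda\,d\lambda$. Therefore, by \eqref{fbounds},
\begin{equation*}
\int_{\mathbb{R}}\left(|\Phi_+|^2+|\Phi_-|^2\right)ds=4\int_0^\infty|F(t)|^2dt+2\int_{\mathbb{R}}|F(\ii t)|^2dt\le8\pi .
\end{equation*}
Now \eqref{normexpr} and Lemma \ref{embedlemma} yield
\begin{equation*}
\|W\|_2^2=\sum_{k\in\mathcal{I}_+}\nu_k|\Phi_+(s_k)|^2+\sum_{k\in\mathcal{I}_-}\nu_k|\Phi_-(s_k)|^2\le\frac{64}{\pi^2}\cdot8\pi=\frac{512}{\pi}.\qedhere
\end{equation*}
\end{proof}

Let $\tilde u=\tilde p/\gamma$ be the discrete control. By \eqref{complexsys},
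\begin{equation*}
\|x\|_2=\left(\|\tilde y\|_2^2+\gamma\|\tilde u\|_2^2\right)^{\frac12},\qquad
\mathcal{E}:=\beta^{-1}\|b\|_2=\left(\|\tilde g\|_2^2+\gamma\|\tilde f\|_2^2\right)^{\frac12}.
\end{equation*}
These are the sizes of the solution and of the data in the norm of the cost functional \eqref{ocp}. Since ${\bf R}{\bf R}^*={\bf G}{\bf G}^\T+\beta^2I$, the exact solution satisfies $\|x\|_2\le\mathcal{E}$. The error of an inexact computation is controlled by the same quantity.

\begin{theorem}\label{stabthm}
Let $0\le\delta\le1$. Suppose that the steps of \eqref{threestep} are carried out inexactly, with results $\hat c$, $\hat z$, $\hat x$ satisfying
\begin{gather*}
\|\hat c-c\|_2\le\delta\mathcal{E},\qquad \|\hat x-(W\otimes I_J)\hat z\|_2\le\delta\|\hat z\|_2,\\
\|(I_J+\lambda_k^{-1}L_h)\hat z_k-\hat c_k\|_2\le\delta\|\hat c_k\|_2,\qquad k=1,\dots,N .
\end{gather*}
Then, for every time grid, every symmetric positive semi-definite $L_h$ and every $\gamma>0$,
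$$\|\hat x-x\|_2\le220\,\delta\,\mathcal{E}.$$
\end{theorem}
\begin{proof}
Since $\Re(1/\lambda_k)>0$, we have $\|(I_J+\lambda_k^{-1}L_h)^{-1}\|_2\le1$. Put $w=\|W\|_2$. Then $\|\hat c\|_2\le(w+1)\mathcal{E}$, and so
\begin{equation*}
\|\hat z\|_2\le(1+\delta)\|\hat c\|_2\le2(w+1)\mathcal{E},\qquad
\|\hat z-z\|_2\le\|\hat c-c\|_2+\delta\|\hat c\|_2\le(w+2)\delta\mathcal{E}.
\end{equation*}
Thus
$$\|\hat x-x\|_2\le w\|\hat z-z\|_2+\delta\|\hat z\|_2\le(w^2+4w+2)\delta\mathcal{E}.$$
By Theorem \ref{normthm}, $w^2+4w+2<163+52+2<220$.
\end{proof}

\begin{remark}
By Theorem \ref{stabthm}, the residual tolerance of an inner solver in step-(b) does not have to be tightened as the grids are refined or as $\gamma\to0$. The theorem bounds the error in the interval means relative to the data. It does not bound the residual of \eqref{kkt}. Nodal values follow from $y_n=2\bar y_n-y_{n-1}$ and $p_{n-1}=2\bar p_n-p_n$, which is equivalent to the last step in \cite{linwu}. Errors may accumulate in these recursions, and the theorem does not cover them.
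\end{remark}

\begin{remark}
The number of shifts cannot be reduced. Suppose that ${\bf R}^{-1}=\sum_{j=1}^mC_j\otimes(\mu_jI_J+L_h)^{-1}$ for all admissible $L_h$, with $C_j$ and $\mu_j$ independent of $L_h$. Taking $L_h=tI_J$ shows that the rational function $t\mapsto(M+tI_N)^{-1}$ has at most $m$ distinct poles. By Theorem \ref{diagthm}, $m\ge N$.
\end{remark}

\section{Conditioning of the Eigenvector Matrix and Examples}\label{condsection}
Diagonalization-based solvers are usually assessed by the condition number $\cond(V)=\|V\|_2\|V^{-1}\|_2$ of an eigenvector matrix $V$; see \cite{gander,liu}. This section estimates that quantity and works out three examples analytically.

\begin{theorem}\label{condthm}
{\bf (i)} For every time grid and every $\gamma>0$,
$$\cond(W)\le163\left(1+3\sqrt\gamma\sum_{n=1}^N\frac1{\tau_n}\right).$$
{\bf (ii)} Fix $\gamma$ and $T$, and let the grid be uniform. For all sufficiently large $N$ and every invertible matrix $V$ of eigenvectors of $M$,
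$$\cond(V)\ge\frac13\cdot\frac{\sqrt\gamma N^2}{T\ln N},\qquad \cond(W)\le500\cdot\frac{\sqrt\gamma N^2}{T\ln N}.$$
\end{theorem}
\begin{proof}
Since $W^{-1}=\beta^{-1}\Lambda W^\T Y$, Theorem \ref{normthm} gives
\begin{equation}\label{condrho}
\cond(W)\le163\,\beta^{-1}\max_k|\lambda_k| .
\end{equation}
The Frobenius norm of $D$ is at most $\|q\|_2^2/\sqrt2=2\sqrt2\sum_n\tau_n^{-1}$. As $|\lambda_k|\le\beta+\|D\|_2$, this proves (i).

For (ii), denote $d=2N/T$ and $\ell=N^2/(T\ln N)$. Then $2Nd=4\ell\ln N$ and $N(d/\ell)^3\to0$. For $|\omega|>d$ we have $\theta(\omega)=\exp(-2N\,{\rm artanh}(d/\omega))$. Hence
\begin{equation}\label{thetaasy}
|\theta(\omega)|=(1+o(1))\,N^{-4\Re(\ell/\omega)}\qquad\text{uniformly for }|\omega|\ge\ell/2 .
\end{equation}
We compare this with \eqref{nodeeq} in two regions.
\begin{itemize}
\item If $|\omega|\ge3\ell$, then $|\omega\theta(\omega)|\ge(3+o(1))\ell N^{-4/3}\to\infty$. But \eqref{nodeeq} gives $|\omega_k\theta_k|\le\beta$.
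\item If $|\omega-\ell|\le\ell/2$, then $\Re(\ell/\omega)\ge2/3$. So $\theta(\omega)=\mathcal{O}(N^{-8/3})$ and $\omega\theta(\omega)\to0$ uniformly, while $\beta|1-\theta(\omega)^2|\to\beta$.
\end{itemize}
For large $N$, therefore, neither region contains any $\omega_k$. Since $|\lambda_k-\omega_k|<\beta$, we conclude that
\begin{equation*}
|\lambda_k|\le3\ell+\beta\qquad{\rm and}\qquad|\lambda_k-\ell|\ge\ell/2-\beta\qquad{\rm for\ all}\ k .
\end{equation*}
The first inequality and \eqref{condrho} give the upper bound.

For the lower bound, take the real vector $\xi=\xi(\ell)$. By Lemma \ref{idlemma},
$$(M-\ell I_N)\xi=\ii\beta Y\xi-\theta(\ell)q,\qquad \|\xi\|_2^2=\frac{1-\theta(\ell)^2}{2\ell}.$$
Here $\|q\|_2=2N/\sqrt T$, and $\theta(\ell)=\mathcal{O}(N^{-4})$ by \eqref{thetaasy}. Thus $\|(M-\ell I_N)\xi\|_2\le(\beta+o(1))\|\xi\|_2$, and
\begin{equation*}
\frac1{\beta+o(1)}\le\|(M-\ell I_N)^{-1}\|_2\le\frac{\cond(V)}{\min_k|\lambda_k-\ell|}\le\frac{\cond(V)}{\ell/2-\beta}.
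\end{equation*}
For large $N$ this gives $\cond(V)\ge\ell/(3\beta)$, which is the claim.
\end{proof}

\begin{remark}
The transform in \cite{linwu} has condition number $\alpha^{-(N-1)/N}$. Under the hypothesis $\alpha\le\tau^2/(8\sqrt{3\gamma}\,T)$ of the convergence theorem there, this is at least $(8\sqrt3+o(1))\sqrt\gamma N^2/T$. Asymptotically, the exact eigenvector matrix is thus better conditioned by a logarithmic factor, although it is worse conditioned than the transform in \cite{funghon2}. The growth of $\cond(W)$ does no harm in Theorem \ref{stabthm} because it comes entirely from the factor $\beta^{-1}\Lambda$ in $W^{-1}$, and the shifted solves absorb $\Lambda$.
\end{remark}

\begin{example}[Two steps]
Let $N=2$ and $\tau_1=\tau_2=2$. Then
$$M=\begin{bmatrix}1&-\ii\beta\\-2-\ii\beta&1\end{bmatrix},\qquad r(s)=\frac{(s-1)^2}{4(s+1)},\qquad \lambda_{1,2}=1\pm\sqrt{2\ii\beta-\beta^2}.$$
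For $s=\lambda^2+\beta^2=2\lambda-1+2\ii\beta$ one checks that $(s-1)^2=4\ii\beta(s+1)$, in agreement with \eqref{nodes}. The eigenvalues are distinct for every $\beta>0$, and the Jordan block reappears only in the uncontrolled limit $\gamma\to\infty$.
\end{example}

\begin{example}[A graded grid]
Let $t_n=T(n/N)^2$, a grid that resolves an initial layer. The matrix $D$ is not Toeplitz, so the circulant constructions of Section \ref{introduction} do not apply as they stand. Here $\tau_n=T(2n-1)/N^2$, and Theorem \ref{condthm}(i) gives
$$\cond(W)\le163\left(1+\frac{3\sqrt\gamma N^2(1+\ln N)}{T}\right).$$
The constant in Theorem \ref{stabthm} is the same as on a uniform grid.
\end{example}

\begin{example}[Fast transforms on a uniform grid]
Fix $\gamma$ and $T$, and put $d=2N/T$ and $\chi_k=(\omega_k-d)/(\omega_k+d)$. By \eqref{xieta} and \eqref{wdef}, steps (a) and (c) reduce to scalings, reversals and products with the Vandermonde matrix $[\chi_k^{n-1}]_{n,k=1}^N$ or its transpose. The low-rank technique for nonuniform FFTs in \cite{ruiz} can be adapted to this matrix.

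Write $\chi_k=\epsilon_ke^{-\mu_k/N}$ with $\epsilon_k^N=1$ and $|\Im\mu_k|\le\pi$. Since $\chi_k^N=\theta_k$, equation \eqref{nodeeq} gives
$$0<\Re\mu_k\le\ln(1+2|\omega_k|/\beta)=\mathcal{O}(\ln N).$$
With $t=(n-1)/N$,
$$\chi_k^{n-1}=\epsilon_k^{n-1}e^{-\mu_k}\sum_{j\ge0}\frac{\mu_k^j(1-t)^j}{j!}.$$
Truncation after $m$ terms has relative error at most $2^{-m}e^{2|\mu_k|}$. Each term is a diagonally scaled selection of columns of the Fourier matrix. Hence $\mathcal{O}(\ln(N/\delta))$ FFTs of length $N$ per spatial unknown apply a matrix that agrees with the Vandermonde matrix entrywise to relative accuracy $\delta$.
\end{example}

\section{Concluding Remarks}\label{conclusion}
For a time-independent symmetric positive semi-definite $L_h$, the Crank-Nicolson optimality system of \eqref{ocp} can be diagonalized in time without any modification, on every grid and for every $\gamma>0$. The resulting direct solver needs one round of $N$ shifted solves. In the sense of Theorem \ref{stabthm}, it amplifies errors by at most an absolute constant.

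The results are theoretical, and no numerical experiments are reported. The constants have not been optimized. Theorem \ref{stabthm} presupposes that $W$ and $\Lambda$ are known accurately; this preparation is independent of $J$ and can be done in extended precision, but we have not analyzed its rounding errors. The proofs use both the rank-one identity \eqref{rankone} and the Kronecker sum form of \eqref{mdef}. They therefore do not cover nonsymmetric spatial operators, or the locally controlled problem tested in \cite{linwu}.

\end{document}
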